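\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs,enumerate,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{define}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{construction}{System}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\pa}{\operatorname{pa}}

\begin{document}
\title{Implicit Equalities of Exact-Repair Codes:\\ From Facets to Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
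\maketitle

\begin{abstract}
Jing, Guo, Xie, and Yuan determined the implicit equalities and the facets of the Shannon-type cone of the $(n,n-1,n-1)$ exact-repair model. We ask whether actual codes lying on a few of these facets satisfy equalities that the cone does not predict. Codes may be nonlinear, all constraints hold exactly, and no storage or bandwidth limits are imposed. Under any one conditional independence constraint there are no such equalities: the corresponding face is spanned by binary linear codes with files of at most two bits. In particular, every facet of the Shannon-type cone is a facet of the cone generated by codes. Under two conditional independence constraints, with $n$ part of the input, it is undecidable whether a given conditional entropy vanishes for all codes. It is also undecidable whether every code lying on ten given facets lies on a given eleventh facet. The construction further shows that implication from functional dependencies and only two independence statements is undecidable.
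\end{abstract}

\section{Introduction}
\label{sec:intro}
A converse proof by linear programming (LP) replaces the entropy vectors of codes by a polyhedral cone~\cite{Yeung1997}. Much of the information in such a proof is carried by its tight inequalities. A code attaining the bound lies on every facet used in the proof, and this may force other entropy relations. The LP finds the relations that hold on the resulting face. Codes, however, occupy only part of that face and may satisfy more.

Exact-repair regenerating codes~\cite{DGWWR2010} are a natural setting for this question. The LP method determined the $(4,3,3)$ rate region~\cite{Tian2014}, and the tradeoff for $(n,n-1,n-1)$ codes was recently obtained with auxiliary random variables~\cite{Tian2026}. For this model, Jing \textit{et al.}~\cite{JGXY2026} found all implicit equalities and all facets of the Shannon-type cone. They noted that additional constraints may create new equalities. Related cones for general functional dependencies were studied in~\cite{TCG2017,Harremoes2015}. The results of~\cite{JGXY2026} concern the cone. They do not say whether its facets are facets for codes, or what else holds for a code that lies on several of them.

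Each facet equation is a conditional independence statement, so the question is an implication problem with few independence premises. In the absence of functional dependencies, such problems are well behaved. Studen\'y~\cite{Studeny1994} proved that the semigraphoid rules are complete for two premises, and Guo \textit{et al.}~\cite{GYG2026} characterized implication from one conditional mutual independence. Indeed, with any fixed number of premises there are only finitely many cases, since variables occurring in the same positions can be merged. The general implication problem is undecidable, as shown by Li~\cite{Li2022} and by K\"uhne and Yashfe~\cite{KY2022}, after Herrmann's theorem for databases~\cite{Herrmann1995}. In those reductions, the number of independence premises grows with the instance. The recent undecidability of unconditional linear information inequalities~\cite{Bag2026} concerns a different input, namely an arbitrary linear form.

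We keep the number of independence premises fixed and allow no functional dependencies except those of repair. As in~\cite{JGXY2026}, storage and bandwidth are unrestricted. We obtain the following results.
\begin{enumerate}
\item For every $n\ge2$, the face defined by one conditional independence constraint is spanned by binary linear codes with files of at most two bits (Theorem~\ref{thm:one}). The LP therefore finds every linear equality implied by such a constraint. It follows that no non-Shannon inequality makes a facet of~\cite{JGXY2026} redundant.
\item With two conditional independence constraints and $n$ part of the input, it is undecidable whether a given conditional entropy vanishes for all codes (Theorem~\ref{thm:two}). By the first result, two is the least possible number.
\item If every constraint must be a single facet equation, ten constraints suffice for undecidability, and the conclusion may also be taken to be a facet equation (Theorem~\ref{thm:ten}).
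\item Consequently, no sound effective proof system derives all these equalities. Outside the repair model, implication from functional dependencies and two unconditional independence statements is undecidable (Section~\ref{sec:consequences}).
\end{enumerate}

Section~\ref{sec:model} recalls the cone and states the problem. Section~\ref{sec:one} treats one constraint. Section~\ref{sec:network} encodes a word problem in a network, and Section~\ref{sec:undecidable} derives the undecidability theorems. We close this section with notation and the result from group theory that we use.

Random variables are discrete and have finite entropy, measured in bits. For a set function $h$ with $h_\emptyset=0$, put
\[
I_h(\cP;\cQ\mid\cA)=h_{\cP\cup\cA}+h_{\cQ\cup\cA}-h_{\cP\cup\cQ\cup\cA}-h_{\cA}.
\]
The sets may overlap. We call $h$ a \emph{polymatroid} if all these quantities are nonnegative. A word in a finitely presented group is \emph{finitely trivial} if every homomorphism to a finite group sends it to the identity.

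\begin{theorem}[Slobodskoi~\cite{Slobodskoi1981}]\label{thm:slob}
No algorithm decides, given a finite group presentation and a word $w$, whether $w$ is finitely trivial.
\end{theorem}

This theorem is also used in~\cite{Li2022,KY2022}. From~\cite{Herrmann1995,Li2022} we take the classical idea of coordinatizing pairwise independent variables by a Latin square. Those papers represent each generator by variables that need their own independence premises. Here all generators are obtained from a single pair of outcomes, by moving it repeatedly along a fourth coordinate. This is what keeps the number of premises fixed.

\section{Problem reformulation}
\label{sec:model}
Let $n\ge2$. Node $u$ stores $W_u$ and sends $S_{uv}$ to repair node $v\ne u$. Let $\cN$ index these $n^2$ variables, and write $X_\cA$ for the variables indexed by $\cA\subseteq\cN$. A \emph{code} is a family of random variables satisfying
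\begin{equation}\label{eq:repair}
H\bigl((S_{uv})_{v\ne u}\mid W_u\bigr)=0,\qquad H\bigl(W_u\mid(S_{vu})_{v\ne u}\bigr)=0\qquad\text{for every node }u.
\end{equation}
Any $n-1$ nodes then determine the file $X_\cN$. Every code that we construct has a uniformly distributed finite file.

Let $\mathscr C$ be the cone of polymatroids on $\cN$ satisfying~\eqref{eq:repair}. Following~\cite{JGXY2026}, a set is \emph{closed} if it contains all messages out of $u$ whenever it contains $W_u$, and contains $W_u$ whenever it contains all messages into $u$. Write $\overline\cA$ for the least closed superset of $\cA$. A \emph{cover} of a closed set is a minimal closed set properly containing it.

\begin{construction}\label{sys:final}
For each closed $\cA\ne\cN$, take the inequalities
\begin{align*}
&h_\cP+h_\cQ-h_{\overline{\cP\cup\cQ}}-h_\cA\ge0&&\text{for distinct covers $\cP,\cQ$ of $\cA$},\\
&h_\cP-h_\cA\ge0&&\text{if $\cP$ is the only cover of $\cA$}.
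\end{align*}
\end{construction}

\begin{theorem}[{Jing \textit{et al.}~\cite[Sec.~III]{JGXY2026}}]\label{thm:source}
Every $h\in\mathscr C$ satisfies $h_\cA=h_{\overline\cA}$. In the coordinates indexed by nonempty closed sets, $\mathscr C$ is full-dimensional, and its facet inequalities are exactly those of System~\ref{sys:final}.
\end{theorem}

We need one simple way to recognize facets. Call a message outside a closed set $\cA$ \emph{free over $\cA$} if another message into the same node also lies outside $\cA$. Adding a free message leaves $\cA$ closed. Hence
\begin{equation}\label{eq:free}
I(S;S'\mid X_\cA)\ge0\quad\text{is a facet inequality if $S\ne S'$ are both free over $\cA$.}
\end{equation}

\begin{define}[Code equalities and hidden equalities]
An \emph{independence constraint} is an equation $I(X_\cP;X_\cQ\mid X_\cA)=0$ with $\cP,\cQ,\cA\subseteq\cN$. Given a list of such constraints, a homogeneous linear equality among entropies is a \emph{code equality} if it holds for every code satisfying the list. A code equality is \emph{hidden} if it fails at some point of the face of $\mathscr C$ defined by the list.
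\end{define}

Every facet equation is an independence constraint, with $\cP=\cQ$ in the two-term case. A list has no hidden equality exactly when the entropy vectors of the codes satisfying it span the same linear space as its face. We ask how many constraints it takes for hidden equalities to appear, and whether they can then be found.

\section{One constraint and the facets}
\label{sec:one}

\subsection{Absence of hidden equalities}
For $\cK\subseteq\cN$, let $v^\cK_\cB=0$ if $\cB\subseteq\cK$ and $v^\cK_\cB=1$ otherwise. These are the test vectors of~\cite{JGXY2026}. The vector $v^\cK$ is realized by making the variables in $\cK$ constant and all others equal to one uniform bit. Direct evaluation gives
\begin{equation}\label{eq:test}
I_{v^\cK}(\cP;\cQ\mid\cC)=
\begin{cases}1,&\cC\subseteq\cK,\ \cP\not\subseteq\cK,\ \cQ\not\subseteq\cK,\\0,&\text{otherwise.}\end{cases}
\end{equation}

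\begin{theorem}[One constraint]\label{thm:one}
Let $n\ge2$ and $\mathscr F=\{h\in\mathscr C:I_h(\cP;\cQ\mid\cA)=0\}$. The linear span of $\mathscr F$ is spanned by entropy vectors in $\mathscr F$ of binary linear codes with files of at most two bits. In particular, one independence constraint has no hidden equality.
\end{theorem}
\begin{proof}
Choose $h^*$ in the relative interior of $\mathscr F$. A linear form that is nonnegative on $\mathscr F$ and vanishes at $h^*$ vanishes on all of $\mathscr F$. Put $\cl\cB=\{i:h^*_{\cB\cup\{i\}}=h^*_\cB\}$, and let $\mathscr L$ be the family of \emph{flats}, the sets with $\cl\cB=\cB$. As for any polymatroid, $\cl$ is a closure operator and $\mathscr L$ is closed under intersection. The face $\mathscr F$ lies in
\[
V=\{h:h_\emptyset=0,\ h_\cB=h_{\cl\cB}\text{ for all }\cB\},
\]
and every member of $V$ satisfies~\eqref{eq:repair}. The space $V$ has dimension $|\mathscr L|-1$ and contains $v^\cK$ for every flat $\cK\ne\cN$. These vectors form a basis, because $v^\cK_\cN-v^\cK_\cB$ is the indicator of $\cB\subseteq\cK$, which is a triangular matrix on the proper flats.

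Define
\[
\mathscr U=\{\cK\in\mathscr L:\cA\subseteq\cK,\ \cP\not\subseteq\cK,\ \cQ\not\subseteq\cK\},\qquad
\mathscr U_0=\{\cC\in\mathscr U:I_{h^*}(\cP;\cQ\mid\cC)=0\}.
\]
By~\eqref{eq:test}, $v^\cK\in\mathscr F$ for every flat $\cK\notin\mathscr U$.

Now let $\cK\in\mathscr U$. Since $\cl\cA\subseteq\cK$ and $\cl\cA\in\mathscr U_0$, we may choose a maximal $\cC\in\mathscr U_0$ contained in $\cK$. Put $\cP'=\cl(\cP\cup\cC)$ and $\cQ'=\cl(\cQ\cup\cC)$, so that $I_{h^*}(\cP';\cQ'\mid\cC)=0$. Submodularity gives $h^*_{\cP'\cap\cQ'}\le h^*_\cC$, and hence $\cP'\cap\cQ'=\cC$. The flat $\cC'=\cK\cap\cP'$ lies between $\cC$ and $\cK$, so it belongs to $\mathscr U$. By the chain rule,
\[
I_{h^*}(\cP;\cQ\mid\cC')\le I_{h^*}(\cP';\cQ'\mid\cC')\le I_{h^*}(\cP';\cQ'\mid\cC)=0.
\]
Maximality gives $\cK\cap\cP'=\cC$. In the same way, $\cK\cap\cQ'=\cC$.

Take independent uniform bits $a,b$. Make the variables in $\cC$ constant. Assign $a$, $b$, and $a\oplus b$ to the variables in $\cP'\setminus\cC$, $\cQ'\setminus\cC$, and $\cK\setminus\cC$, respectively, and assign $(a,b)$ to all others. A set has entropy $0$ if it lies in $\cC$, entropy $1$ if it lies in exactly one of $\cP',\cQ',\cK$, and entropy $2$ otherwise. The entropy vector is therefore
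\[
w^\cK=v^\cK+v^{\cP'}+v^{\cQ'}-v^\cC\in V.
\]
By~\eqref{eq:test}, $I_{w^\cK}(\cP;\cQ\mid\cA)=1+0+0-1=0$. Thus $w^\cK\in\mathscr F$.

Let $V_0$ be the span of the vectors $v^\cK$ with $\cK\in\mathscr L\setminus\mathscr U$ and $w^\cK$ with $\cK\in\mathscr U$. Since $\cP',\cQ'\notin\mathscr U$, we have $v^\cK-v^\cC\in V_0$ in the construction above. Hence every $h\in\mathscr F$ can be written as
\[
h=h_0+\sum_{\cC\in\mathscr U_0}\lambda_\cC v^\cC,\qquad h_0\in V_0.
\]
For $\cB\in\mathscr U_0$, the form $I(\cP;\cQ\mid\cB)$ vanishes on $\mathscr F$, and hence at $h$ and $h_0$. By~\eqref{eq:test}, $\sum_{\cC\supseteq\cB}\lambda_\cC=0$. Downward induction on $\cB$ shows that every $\lambda_\cB$ is zero, so $h\in V_0$.
\end{proof}

\begin{corollary}[The facets are facets for codes]\label{cor:facets}
Each inequality $r\ge0$ of System~\ref{sys:final} defines a facet of the closed convex cone generated by the entropy vectors of codes. If, in the closed-set coordinates, $r$ is a sum of linear forms that are nonnegative on all codes, then each summand is a multiple of $r$.
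\end{corollary}
\begin{proof}
By Theorem~\ref{thm:one} with $\cP=\emptyset$, the cone of codes is full-dimensional. By Theorems~\ref{thm:source} and~\ref{thm:one}, the codes with $r=0$ span the hyperplane $r=0$. Each summand vanishes on these codes and hence on that hyperplane.
\end{proof}

\subsection{A hidden equality from two facets}
Theorem~\ref{thm:one} does not extend to two facets, even for three nodes.

\begin{example}[Hidden equality]\label{ex:hidden}
Let $n=3$. By~\eqref{eq:free}, each of the three equations in the implication
\[
I(S_{21};S_{31}\mid S_{12})=I(S_{21};S_{31}\mid S_{13})=0
\quad\Longrightarrow\quad I(S_{21};S_{31}\mid S_{12},S_{13})=0
\]
defines a facet. The implication holds for codes. Indeed, $S_{12}$ and $S_{13}$ are functions of $(S_{21},S_{31})$. The premises say that each of their level sets in the support is a rectangle on which the mass function is a product. The intersection of two such rectangles has the same property. This also follows from a conditional inequality of Kaced and Romashchenko~\cite{KR2013}.

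The implication fails on $\mathscr C$. Give each of the four messages rank $2$, each pair of them other than $\{S_{21},S_{31}\}$ rank $3$, and every other nonempty subset of $\cN$ rank $4$. This is the familiar V\'amos polymatroid on four elements, with five spanning elements added. It satisfies~\eqref{eq:repair}, and the three quantities above are $0$, $0$, and $1$.
\end{example}

The remaining sections show that hidden equalities cannot, in general, be found by any algorithm.

\section{Construction of the network}
\label{sec:network}
Fix a finite group presentation and a word $w$.

\subsection{Step systems}
\begin{define}[Step system]
A \emph{step system} consists of $m\ge1$ and sets $\cI\subseteq\{0,\ldots,m\}^2$ and $\cJ\subseteq\{0,\ldots,m-1\}^2$. A \emph{solution} is a sequence $\gamma_0,\ldots,\gamma_m$ in a group such that
\[
\gamma_i=\gamma_j\quad\text{for }(i,j)\in\cI,\qquad
\gamma_{i+1}^{-1}\gamma_i=\gamma_{j+1}^{-1}\gamma_j\quad\text{for }(i,j)\in\cJ.
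\]
\end{define}

\begin{lemma}\label{lem:step}
One can compute a step system with the following properties.
\begin{enumerate}[(1)]
\item If $w$ is finitely trivial, every solution in a finite group has $\gamma_0=\gamma_1$.
\item Otherwise, there are a finite group $\Gamma$, a homomorphism $\chi:\Gamma\to\{\pm1\}$, and a solution in $\Gamma$ with $\gamma_0\ne\gamma_1$ such that $\gamma_i^2=1$ and $\chi(\gamma_i)=-1$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each generator $s$, introduce letters $t_s,t'_s$. In the relators and in $w$, replace $s$ by $t_st'_s$ and $s^{-1}$ by $t'_st_s$. Add one more letter $t_0$. Introduce a symbol $e$, and a symbol $[u,t]$ for each letter $t$ and each suffix $u$ of a relator or of $w$. For empty $u$, identify $[u,t]$ with $t$. Impose
\[
e^{-1}t=t^{-1}e,\qquad (t')^{-1}[t'u,t]=[u,t]^{-1}t',\qquad e^{-1}[r,t]=e^{-1}t
\]
for all letters $t$, all nonempty suffixes $t'u$ with first letter $t'$, and all relators $r$. Each equation has the form $a^{-1}b=(a')^{-1}b'$. Form a list that starts with $[w,t_0],t_0$ and continues with $b,a,b',a'$ for each equation. Number its positions $0,\ldots,m$. Let $\cI$ contain the pairs of positions holding the same symbol. Let $\cJ$ contain, for each equation, the pair of positions of $b$ and $b'$. The solutions of this step system are exactly those of the equations.

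(1) Multiplying all symbols on the left by one element preserves the equations, so assume $e=1$. Then $t^2=1$ for each letter, and induction gives $[u,t]=utu^{-1}$. Every relator is therefore central in the finite group $\Gamma_0$ generated by the letters. Thus $s\mapsto t_st'_s$ defines a homomorphism from the presented group to $\Gamma_0$ modulo its center. It follows that $w$ is central in $\Gamma_0$, so $[w,t_0]=t_0$.

(2) Choose a homomorphism to a symmetric group $\mathrm{Sym}(k)$, $k\ge3$, under which $w\ne1$. Every permutation is a product of two permutations of order at most two, which gives values for $t_s,t'_s$. Since the center is trivial, some transposition $t_0$ does not commute with $w$. Put $e=1$ and $[u,t]=utu^{-1}$. This is a solution in which every symbol has square one and $[w,t_0]\ne t_0$. Finally, pair each value with $-1$ in $\Gamma=\mathrm{Sym}(k)\times\{\pm1\}$, and let $\chi$ be the second projection.
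\end{proof}

\subsection{The core network}
We now build a directed graph whose nodes are divided into four \emph{classes}. Start with \emph{base nodes} $z_1,\ldots,z_8$ of classes
\begin{equation}\label{eq:classes}
1,\ 2,\ 3,\ 4,\ 1,\ 3,\ 2,\ 4.
\end{equation}
Any two distinct classes are adjacent somewhere in this list. The parents of the base nodes will be specified in Section~\ref{sec:undecidable}.

Each occurrence of the expression $\langle u,v\rangle_j$ creates a new node of class $j$ with parents $u$ and $v$. For nodes $u,v$ of class $1$, define the following nodes of class $1$:
\begin{align*}
u\wedge v&=\langle u,v\rangle_1,&
u\cdot v&=\bigl\langle\langle u,z_2\rangle_3,\langle v,z_3\rangle_2\bigr\rangle_1,\\
\mathsf Lu&=z_1\cdot u,&
\mathsf Tu&=\bigl\langle\langle u,z_4\rangle_2,z_3\bigr\rangle_1,\\
\mathsf Ru&=u\cdot z_1,&
\mathsf Qu&=\bigl\langle\langle u,z_4\rangle_3,z_2\bigr\rangle_1.
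\end{align*}

\begin{define}[Core network]\label{def:core}
For the step system of Lemma~\ref{lem:step}, the \emph{core network} consists of the base nodes and all nodes created in the following steps.
\begin{enumerate}[(1)]
\item Put $r_\emptyset=z_1$. For each nonempty $U\subseteq\{0,\ldots,m\}$, create $r_U=\mathsf Tr_{U^-}$, where $U^-=\{i-1:i\in U,\ i\ge1\}$.
\item Create $p_0=\mathsf{LRQ}\,r_{\{0,\ldots,m-1\}}$ and $p=(\mathsf{RR}\,p_0)\cdot p_0$.
\item Let $e_0$ be the product, under the operation $u\cdot v$ and in any order, of the nodes
\[
(\mathsf{LL}\,r_{\{i\}})\wedge p\quad(0\le i\le m),\qquad
r_{\{i,j\}}\wedge p\quad((i,j)\in\cI),\qquad
\mathsf Q(r_{\{i,j\}}\wedge p)\quad((i,j)\in\cJ).
\]
\item Create $e_1=(\mathsf Re_0)\cdot e_0$ and the \emph{output node} $o=\langle e_1,z_2\rangle_3$.
\end{enumerate}
The set of \emph{marked nodes} is $\cM=\{z_4,z_8\}\cup\{r_U:0\in U\}$. It contains all nodes of class $4$.
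\end{define}

Given random variables $W_u$ on the core network, let $Y_j$ be the tuple of those of class $j$, and put $W_\cM=(W_u)_{u\in\cM}$.

\begin{define}[Net assignment]
The variables $W_u$ form a \emph{net assignment} if
\begin{enumerate}[(N1)]
\item the variable at each nonbase node is a function of the variables at its parents;
\item $Y_1,\ldots,Y_4$ are pairwise independent, and any two of them determine all four.
\end{enumerate}
\end{define}

We will show that $w$ is finitely trivial if and only if $H(W_o\mid W_\cM)=0$ for every net assignment.

\subsection{Finitely trivial words force the equality}
Fix a net assignment. An \emph{outcome} is a value of $(Y_1,\ldots,Y_4)$ with positive probability. By (N2), any values of two different $Y_j$ occur together in exactly one outcome. Its probability is the product of the marginal probabilities of any two of its entries. Comparing these products shows that each value of $Y_i$ is as likely as each value of $Y_j$ for $i\ne j$. Hence the $Y_j$ are uniform on finite sets of equal size, as observed in~\cite{ZY1997}.

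Fix an outcome $\omega$. Let $G$ be the range of $Y_1$, and denote $Y_1(\omega)$ by $1$. Label the values of $Y_2$ by $G$ so that $Y_2=Y_1$ on the outcomes with $Y_3=Y_3(\omega)$. Label the values of $Y_3$ so that $Y_3=Y_1$ on the outcomes with $Y_2=Y_2(\omega)$. Write $(x,y)$ for the outcome with $Y_1=x$ and $Y_2=y$, so that $\omega=(1,1)$.

Let $x/y$ be the value of $Y_3$ at $(x,y)$, and let $cy$ be the value of $Y_1$ when $Y_3=c$ and $Y_2=y$. This product need not be associative, but
\[
1y=y,\qquad c1=c,\qquad (x/y)y=x,\qquad (cy)/y=c,\qquad y/y=1.
\]
The outcomes with $Y_4=Y_4(\omega)$ are the pairs $(x,Tx)$ for a permutation $T$ of $G$ with $T1=1$.

For a node $u$ of class $j\le3$, the variable $W_u$ is a function of $Y_j$. Write $g\sim_ug'$ if this function has the same value at $g$ and $g'$.

\begin{lemma}[Effect of the operations]\label{lem:ops}
Let $u,v$ have class $1$, and suppose $x\sim_ux'$.
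\begin{enumerate}[(1)]
\item If $x\sim_vx'$, then $x\sim_{u\wedge v}x'$.
\item If $y\sim_vy'$, then $xy\sim_{u\cdot v}x'y'$. In particular, $\sim_{u\cdot v}$ contains both $\sim_u$ and $\sim_v$.
\item For every $y$, we have $yx\sim_{\mathsf Lu}yx'$, $\ xy\sim_{\mathsf Ru}x'y$, and $x/y\sim_{\mathsf Ru}x'/y$.
\item We have $Tx\sim_{\mathsf Tu}Tx'$ and $x/Tx\sim_{\mathsf Qu}x'/Tx'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Two outcomes that agree at the parents of a node agree at that node. This proves (1).

All outcomes $(g,g)$ have $Y_3=1$. Pairing a node with $z_3$ therefore copies its relation from class $1$ to class $2$ or back, in the sense that the new relation contains the old one. All outcomes $(g,1)$ have $Y_2=1$ and $Y_3=g$, so pairing with $z_2$ copies relations between classes $1$ and $3$. Hence $(xy,y)$ and $(x'y',y')$ agree at both parents of $u\cdot v$. This proves (2) and the first two claims in (3).

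The outcomes $(x,y)$ and $(x',y)$ agree at $\langle u,z_2\rangle_3$. Therefore $(x/y,1)$ and $(x'/y,1)$ agree at both parents of $\mathsf Ru$, which completes (3). Finally, $(x,Tx)$ and $(x',Tx')$ agree at $u$ and $z_4$, and hence at $\langle u,z_4\rangle_2$ and $\langle u,z_4\rangle_3$. Copying these relations to class $1$ proves (4).
\end{proof}

\begin{proposition}\label{prop:sound}
If $w$ is finitely trivial, every net assignment satisfies $H(W_o\mid W_\cM)=0$.
\end{proposition}
\begin{proof}
Let $\omega,\omega'$ be outcomes that agree on $\cM$, and take coordinates at $\omega$ as above. They agree on $Y_4$, so $\omega'=(g_0,Tg_0)$ for some $g_0$. Put $g_i=T^ig_0$. Let $\Phi(x,y)$ be the value of $W_o$ at $(x,y)$. We must prove $\Phi(g_0,g_1)=\Phi(1,1)$. By the definition of $o$,
\begin{equation}\label{eq:phi}
\Phi(x,y)\text{ depends only on }x/y,\qquad\text{and}\qquad x\sim_{e_1}x'\ \Longrightarrow\ \Phi(x,y)=\Phi(x',y).
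\end{equation}
We use Lemma~\ref{lem:ops} throughout. The marking gives $1\sim_{r_U}g_0$ when $0\in U$. Induction on $\max U$ then gives
\begin{equation}\label{eq:seeds}
1\sim_{r_U}g_i\qquad\text{for all }i\in U.
\end{equation}

\emph{Step 1: bijections between two sets.}
Apply $\mathsf Q$ to~\eqref{eq:seeds} with $U=\{0,\ldots,m-1\}$. The result relates $1$ to $g_i/g_{i+1}$ for $i<m$. Applying $\mathsf R$ relates $g_{i+1}$ to $g_i$. Transitivity and $\mathsf L$ now give
\begin{equation}\label{eq:p0}
xg_i\sim_{p_0}xg_j\qquad(x\in G,\ 0\le i,j\le m).
\end{equation}
Let $\rho_i$ be the permutation $x\mapsto xg_i$. Let $G_1$ be the orbit of $g_0$ under the group generated by the $\rho_i\rho_j^{-1}$ with $0\le i,j\le m$, and put $G_0=\rho_0^{-1}G_1$. Then $1\in G_0$, and each $\rho_i$ maps $G_0$ bijectively onto $G_1$. In particular, $g_0,\ldots,g_m\in G_1$. By~\eqref{eq:p0}, all elements of $G_1$ are related by $\sim_{p_0}$, and hence by $\sim_p$.

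\emph{Step 2: the bijections preserve $\Phi$.}
We claim that
\begin{equation}\label{eq:assoc}
(x/y)(yg_i)\sim_{e_0}xg_i\qquad(x,y\in G_0,\ 0\le i\le m).
\end{equation}
From $xg_0\sim_{p_0}yg_0$ we obtain $x\sim_{\mathsf Rp_0}y$, and then $x/y\sim_{\mathsf{RR}p_0}1$. Since also $yg_i\sim_{p_0}xg_i$, the two sides of~\eqref{eq:assoc} are related by $\sim_p$. By~\eqref{eq:seeds}, the node $\mathsf{LL}\,r_{\{i\}}$ relates $ab$ to $a(bg_i)$ for all $a,b$. Taking $(a,b)=(x/y,y)$ and $(a,b)=(1,x)$ shows that it relates both sides of~\eqref{eq:assoc} to $x$. The claim follows because $(\mathsf{LL}\,r_{\{i\}})\wedge p$ is a factor of $e_0$.

The relation $\sim_{e_1}$ contains $\sim_{e_0}$. Thus~\eqref{eq:phi} and~\eqref{eq:assoc} give
\begin{equation}\label{eq:invariant}
\Phi(xg_i,yg_i)=\Phi\bigl((x/y)(yg_i),\,yg_i\bigr)=\Phi(x,y)\qquad(x,y\in G_0).
\end{equation}
For $k=0,1$, identify $x,x'\in G_k$ when $\Phi(x,y)=\Phi(x',y)$ for all $y\in G_k$, and call the quotient set $\bar G_k$. By~\eqref{eq:invariant}, each $\rho_i$ induces a bijection $\bar\rho_i:\bar G_0\to\bar G_1$. By~\eqref{eq:phi}, elements of $G_k$ related by $\sim_{e_1}$ are identified.

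\emph{Step 3: the induced bijections solve the step system.}
For $(i,j)$ in $\cI$ or $\cJ$, equation~\eqref{eq:seeds} and Step~1 show that $r_{\{i,j\}}\wedge p$ relates $g_i$ to $g_j$. If $(i,j)\in\cI$, then $g_i\sim_{e_0}g_j$, so $xg_i\sim_{e_1}xg_j$ for every $x$. Hence $\bar\rho_i=\bar\rho_j$.

Let $(i,j)\in\cJ$ and $x\in G_0$. For $k\in\{i,j\}$, put
\[
s_k=\rho_{k+1}^{-1}\rho_k(1)=g_k/g_{k+1},\qquad x_k=\rho_{k+1}^{-1}\rho_k(x),\qquad c_k=x_k/s_k.
\]
The factor $\mathsf Q(r_{\{i,j\}}\wedge p)$ gives $s_i\sim_{e_0}s_j$. Since $x_k,s_k\in G_0$, equation~\eqref{eq:assoc} gives
\[
c_kg_k=(x_k/s_k)(s_kg_{k+1})\sim_{e_0}x_kg_{k+1}=xg_k.
\]
Dividing by $g_k$ yields $c_i\sim_{\mathsf Re_0}x\sim_{\mathsf Re_0}c_j$. Therefore $x_i=c_is_i\sim_{e_1}c_js_j=x_j$. This proves $\bar\rho_{i+1}^{-1}\bar\rho_i=\bar\rho_{j+1}^{-1}\bar\rho_j$.

It follows that $\gamma_i=\bar\rho_0^{-1}\bar\rho_i$ is a solution in the finite group $\mathrm{Sym}(\bar G_0)$. Lemma~\ref{lem:step}(1) gives $\bar\rho_0=\bar\rho_1$. Evaluating at $1$ shows that $g_0$ and $g_1$ are identified in $\bar G_1$. Hence $\Phi(g_0,g_1)=\Phi(g_1,g_1)=\Phi(1,1)$.
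\end{proof}

\subsection{Other words give a counterexample}
\begin{proposition}\label{prop:model}
Suppose $w$ is not finitely trivial. Then there are a finite group $G$, a uniform pair $(x,y)\in G^2$, and a $G$-valued function $d$ of $(x,y)$ with the following properties.
\begin{enumerate}[(1)]
\item Any two of the four coordinates $x$, $y$, $c=xy^{-1}$, and $d$ determine $(x,y)$.
\item There is a net assignment with $H(W_o\mid W_\cM)>0$ in which each base node of class $j$ stores the $j$th coordinate, and every node of class $j$ stores a function of that coordinate.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $\Gamma,\chi,\gamma_0,\ldots,\gamma_m$ from Lemma~\ref{lem:step}(2). Let $G$ be the direct power of $\Gamma$ with entries indexed by $-m-1,\ldots,m+1$. Define the feedback shift
\[
\theta(x)_k=x_{k+1}\quad(k\le m),\qquad\theta(x)_{m+1}=x_{-m-1}x_{m+1}.
\]
The map $\theta$ is bijective. So is $x\mapsto\theta(x)x^{-1}$, whose entries are the successive quotients $x_{k+1}x_k^{-1}$ and the first entry $x_{-m-1}$. Put $d=\theta(x)y^{-1}$. Since $dc^{-1}=\theta(x)x^{-1}$, statement (1) follows. Each pair of coordinates is thus uniform on $G^2$, which will give (N2).

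Let $G^\circ$ be the subgroup of elements whose first and last entries are $1$. Then
\begin{equation}\label{eq:shift}
\theta(xg)=\theta(x)\theta(g)\qquad(x\in G,\ g\in G^\circ).
\end{equation}
In particular, $\theta$ is a homomorphism on $G^\circ$.

We assign a subgroup $\Lambda_u$ to each node $u$. The node stores the left coset of $\Lambda_u$ containing the coordinate of its class. Base nodes receive the trivial subgroup. Condition (N1) permits the following choices, and also any larger subgroup at the resulting node.
\begin{enumerate}[(a)]
\item The node $u\wedge v$ may receive $\Lambda_u\cap\Lambda_v$.
\item Let $N\supseteq\Lambda_u$ be normal in $G$. Then $u\cdot v$ may receive $N\Lambda_v$. Its parents compute $cN=(xN)y^{-1}$ and $y\Lambda_v=c^{-1}(x\Lambda_v)$, and the product of these sets is $xN\Lambda_v$.
\item If $\Lambda_u\subseteq G^\circ$, then $\mathsf Tu$ may receive $\theta(\Lambda_u)$. By~\eqref{eq:shift}, the intermediate node computes $y\theta(\Lambda_u)=d^{-1}\theta(x\Lambda_u)$, and left multiplication by $c$ gives $x\theta(\Lambda_u)$.
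\item If $\Lambda_u\subseteq G^\circ$ and a normal subgroup $N$ contains $g\theta(g)^{-1}$ for all $g\in\Lambda_u$, then $\mathsf Qu$ may receive $N$. Indeed, $c=x\theta(x)^{-1}d$, and replacing $x$ by $xg$ in this expression does not change $cN$. Then $xN=(cN)y$.
\end{enumerate}

Let $\xi_0\in G$ have entry $\gamma_k$ in position $k$ for $0\le k\le m$, and entry $1$ elsewhere. Put $\xi_i=\theta^i(\xi_0)$ for $0\le i\le m$. Then $\xi_i$ is the shift of $\xi_0$ supported on $\{-i,\ldots,m-i\}$, so $\xi_i\in G^\circ$ and $\xi_i^2=1$. If $\pi:G\to\Gamma$ is the projection to position $0$, then $\pi(\xi_i)=\gamma_i$. Put $E=\ker\pi$ and $P=\ker(\chi\pi)$.

We follow Definition~\ref{def:core}. By (c), $r_U$ may receive the subgroup generated by $\{\xi_i:i\in U\}$. The homomorphisms $\chi\pi$ and $\chi\pi\theta$ agree on $\xi_0,\ldots,\xi_{m-1}$. By (d), $\mathsf Qr_{\{0,\ldots,m-1\}}$ may therefore receive $P$, and by (b) so may $p_0$ and $p$.

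By (b) with $N$ trivial, $\mathsf{LL}\,r_{\{i\}}$ receives $\{1,\xi_i\}$, which meets $P$ trivially. The node $r_{\{i,j\}}\wedge p$ receives the group of words of even length in $\xi_i,\xi_j$. This group is generated by $\xi_i\xi_j$. For $(i,j)\in\cI$ it lies in $E$, since $\gamma_i\gamma_j=1$. For $(i,j)\in\cJ$, the equation $\gamma_{i+1}\gamma_i=\gamma_{j+1}\gamma_j$ gives $\gamma_i\gamma_j=\gamma_{i+1}\gamma_{j+1}$. Thus $\pi$ and $\pi\theta$ agree on $\xi_i\xi_j$, and $\mathsf Q(r_{\{i,j\}}\wedge p)$ may receive $E$. Every factor of $e_0$ now has its subgroup inside $E$. By (b), the nodes $e_0$, $e_1$, and $o$ may receive $E$.

The outcomes $(x,y)=(1,1)$ and $(x,y)=(\xi_0,\xi_1)$ both have $d=1$. They agree at each $r_U$ with $0\in U$, since $\xi_0\in\Lambda_{r_U}$. Their values of $\pi(c)$ are $1$ and $\gamma_0\gamma_1^{-1}\ne1$, so they disagree at $o$.
\end{proof}

\section{Undecidability from few constraints}
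\label{sec:undecidable}
A directed graph without loops on the $n$ storage nodes is placed in the repair model as follows. Write $\pa(v)$ for the set of parents of $v$. Call $S_{uv}$ \emph{idle} if $u\notin\pa(v)$, and let $\cZ$ index the idle messages. If every node has a parent, then $\cZ$ is closed, and the graph is its off-diagonal complement digraph in the terminology of~\cite{JGXY2026}.

Conditioned on any value of $X_\cZ$ of positive probability, a code still has finite entropies. Each $W_v$ is then a function of the messages from its parents, and hence of their contents. Conversely, variables with this property form a code when the idle messages are made constant.

\subsection{Two independence constraints}
\begin{theorem}[Two constraints]\label{thm:two}
No algorithm decides, given $n$, two independence constraints, and a conditional entropy, whether that conditional entropy vanishes for every $(n,n-1,n-1)$ code satisfying the two constraints.
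\end{theorem}
\begin{proof}
Complete the core network by putting $\pa(z_i)=\{z_{i-1},z_{i-2}\}$, with indices modulo $8$. Take its nodes as the storage nodes. We show that $w$ is finitely trivial if and only if every code satisfies
\begin{equation}\label{eq:two}
I(Y_1;Y_2\mid X_\cZ)=I(Y_3;Y_4\mid X_\cZ)=0\quad\Longrightarrow\quad H(W_o\mid W_\cM,X_\cZ)=0.
\end{equation}
Theorem~\ref{thm:slob} then completes the proof.

Suppose a code satisfies the premises, and condition on a value of $X_\cZ$. Then (N1) holds. By~\eqref{eq:classes}, any two classes contain two consecutive base nodes. These determine all base nodes, and then all other nodes in their order of creation. Writing $\eta=H(Y_1,\ldots,Y_4)$, we obtain $H(Y_i)+H(Y_j)\ge\eta$ for $i\ne j$, with equality exactly when $Y_i$ and $Y_j$ are independent. The premises give $\sum_jH(Y_j)=2\eta$. Adding the inequalities for a pair and its complement shows that all six are equalities. Thus (N2) holds. If $w$ is finitely trivial, Proposition~\ref{prop:sound} proves~\eqref{eq:two}.

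Otherwise, take the assignment of Proposition~\ref{prop:model}. The two parents of each base node have different classes, so they determine it. Let idle messages be constant, and let every other message carry the content of its sender. This code violates~\eqref{eq:two}.
\end{proof}

\subsection{Ten facets}
The premises of~\eqref{eq:two} involve whole classes of nodes on each side. A facet of the form~\eqref{eq:free} relates only two messages, but its conditioning set may be large. We move the classes into the conditioning sets and use a one-time pad to bound their entropies.

\begin{theorem}[Ten facets]\label{thm:ten}
No algorithm decides, given $n$ and eleven inequalities of System~\ref{sys:final}, whether every code attaining equality in the first ten also attains equality in the eleventh.
\end{theorem}
\begin{proof}
Add to the core network six nodes $\mu_0,\mu_1,\mu_2,\mu_3,\nu_1,\nu_3$, which belong to no class. Put $\pa(z_1)=\pa(z_2)=\{\mu_0\}$, put $\pa(z_i)=\{z_{i-1},z_{i-2}\}$ for $3\le i\le8$, and put
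\begin{align*}
\pa(\mu_0)&=\{\mu_1,\nu_1\},&\pa(\nu_1)&=\{\mu_1\},&\pa(\mu_2)&=\{\mu_1,z_7,z_8\},\\
\pa(\mu_1)&=\{\mu_3,\nu_3\},&\pa(\nu_3)&=\{\mu_3\},&\pa(\mu_3)&=\{\mu_2,z_7,z_8\}.
\end{align*}
Name six of the messages
\[
A=S_{\mu_1\mu_0},\quad B=S_{\nu_1\mu_0},\quad K=S_{\nu_3\mu_1},\quad L=S_{\mu_3\mu_1},\quad F=S_{\mu_1\mu_2},\quad F'=S_{\mu_2\mu_3},
\]
and set $F_1=F_2=F$ and $F_3=F_4=F'$. The ten constraints are
\begin{subequations}\label{eq:ten}
\begin{align}
&I(A;L\mid X_\cZ)=I(B;L\mid X_\cZ)=I(F;L\mid X_\cZ)=0,\label{eq:tena}\\
&I(A;K\mid X_\cZ)=I(B;K\mid X_\cZ)=I(A;B\mid K,X_\cZ)=0,\label{eq:tenb}\\
&I(K;F_j\mid Y_j,X_\cZ)=0,\qquad j=1,2,3,4.\label{eq:tenc}
\end{align}
\end{subequations}

\emph{The constraints define facets.}
Each of the six messages enters a node with at least two parents, so it is free over $\cZ$. Adding $K$ to $\cZ$ gives a closed set over which $A$ and $B$ remain free. Thus~\eqref{eq:free} applies to~\eqref{eq:tena} and~\eqref{eq:tenb}.

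In~\eqref{eq:tenc}, we may replace the conditioning set by its closure. The closure is obtained by repeatedly adding the outgoing messages of the nodes present, and any node whose parents are all present. Each of the six new nodes, and each of $z_1,z_2$, has a new node as a parent. Every other base node has as parents two base nodes of different classes. Hence the closure contains no new node and no base node outside class $j$. It therefore misses $K$, $L$, $F$, and $F'$, as well as the messages to $\mu_2$ and $\mu_3$ from at least one of $z_7,z_8$. So $K$ and $F_j$ are free over it, and~\eqref{eq:free} applies again.

\emph{The constraints force a net assignment.}
Take a code satisfying~\eqref{eq:ten}, and condition on a value of $X_\cZ$. All entropies in this part refer to the conditioned distribution. Put
\[
\Omega=(A,B),\qquad\Omega'=(W_{z_7},W_{z_8}),\qquad\kappa=H(K),\qquad\eta=H(X_\cN).
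\]
Every core node is a function of $\Omega$. The content of $\mu_1$ determines $\nu_1$, $\mu_0$, the core, $\mu_2$, $\mu_3$, and $\nu_3$, in that order. Each of the pairs $(K,L)$, $(F,\Omega')$, and $(F',\Omega')$ determines $\mu_1$, and hence everything.

In particular, $\eta-H(L)\le\kappa$. By~\eqref{eq:tena}, each of $H(A)$, $H(B)$, and $H(F)$ is at most $\kappa$, so $H(\Omega)\le2\kappa$. By~\eqref{eq:tenb}, the variables $A,B,K$ are mutually independent. Hence
\[
H(\Omega)+\kappa\le\eta\le H(F)+H(\Omega')\le\kappa+H(\Omega').
\]
Since $\Omega'$ is a function of $\Omega$, it follows that $\Omega'$ determines $\Omega$. Any two classes contain a pair $z_i,z_{i+1}$ with $1\le i\le7$. They therefore determine $\Omega'$, then $\Omega$, and then all four classes.

Next, $K$ is independent of $Y_j$ and is a function of $(F_j,\Omega)$. By~\eqref{eq:tenc},
\[
\kappa=H(K\mid Y_j)=H(K\mid Y_j,F_j)\le H(\Omega\mid Y_j)=H(\Omega)-H(Y_j).
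\]
Thus $H(Y_j)\le H(\Omega)-\kappa\le H(\Omega)/2$. As $H(Y_i,Y_j)=H(\Omega)$ for $i\ne j$, the classes are pairwise independent. So (N1) and (N2) hold. If $w$ is finitely trivial, Proposition~\ref{prop:sound} shows that every code satisfying~\eqref{eq:ten} has
\begin{equation}\label{eq:target}
H(W_o\mid W_\cM,X_\cZ)=0.
\end{equation}

\emph{The counterexample extends.}
Suppose $w$ is not finitely trivial. Take the assignment of Proposition~\ref{prop:model} and an independent uniform $k\in G$. Let $\mu_0$ store $(x,y)$, and let the other five new nodes store $(x,y,k)$. Put
\[
A=x,\quad B=y,\quad K=k,\quad L=(kx,ky),\quad F=kc,\quad F'=kx.
\]
Idle messages are constant, and all remaining messages carry the content of their sender. Every node is determined by its incoming messages, so this is a code.

Together with any one of $A,B,F$, the variable $L$ determines $(x,y,k)$; for $F$, use $y=F^{-1}(kx)$. These three pairs are therefore uniform on $G^3$, which gives~\eqref{eq:tena}. The independence of $x,y,k$ gives~\eqref{eq:tenb}. Given $x$ or given $y$, the pair $(k,kc)$ is uniform on $G^2$. Given $c$ or given $d$, so is $(k,kx)$. This gives~\eqref{eq:tenc}. The code violates~\eqref{eq:target}.

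\emph{The conclusion reduces to facets.}
The left side of~\eqref{eq:target} is nonnegative on $\mathscr C$. By Theorem~\ref{thm:source} and the Farkas lemma, we can compute an expression of it as a combination of forms of System~\ref{sys:final} with positive coefficients. It vanishes on a code exactly when each of these finitely many forms does. Hence $w$ is finitely trivial exactly when each corresponding facet equation is a code equality of~\eqref{eq:ten}. An algorithm as in the statement would contradict Theorem~\ref{thm:slob}.
\end{proof}

\subsection{Consequences}
\label{sec:consequences}
Under one constraint, a true equality has an LP proof, and a false one has a counterexample with at most four file values. Neither fact has an effective analogue in the settings above.

\begin{corollary}[Proofs and counterexamples]
For each of the problems in Theorems~\ref{thm:two} and~\ref{thm:ten}:
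\begin{enumerate}[(1)]
\item The true instances are not recursively enumerable. Thus no sound proof system with recursively enumerable theorems proves all of them.
\item Among the instances having a counterexample with a uniform finite file, the least size of such a file is not bounded by any computable function of $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
The words that are not finitely trivial can be enumerated by searching through finite groups. By Theorem~\ref{thm:slob}, the finitely trivial words cannot be enumerated. Our reductions express finite triviality as a finite conjunction of instances, which proves (1). When $w$ is not finitely trivial, the counterexample constructed has a uniform finite file. A computable bound would thus decide finite triviality by exhaustive search, which proves (2).
\end{proof}

The construction also applies outside the repair model. In a finite database relation, two sets of attributes are \emph{independent} if every value of one occurs with every value of the other; see~\cite{HKL2021}.

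\begin{corollary}[Functional dependencies and two independence statements]
It is undecidable whether a functional dependency follows from a finite set of functional dependencies and two unconditional independence statements. This holds for discrete random variables of finite entropy and for finite relations. It holds even if each variable is the right side of only one premise dependency, whose left side has at most two variables.
\end{corollary}
\begin{proof}
Use the network of Theorem~\ref{thm:two}, without the messages. The dependencies say that each node is determined by its parents, and the two statements say that $Y_1,Y_2$ are independent and that $Y_3,Y_4$ are independent. For random variables, the proof is unchanged. For a nonempty finite relation with $\ell$ rows, let $\ell_j$ be the number of values of $Y_j$. Then $\ell_1\ell_2=\ell_3\ell_4=\ell$, while $\ell_i\ell_j\ge\ell$ for all $i\ne j$. All six products therefore equal $\ell$, and the uniform distribution on the rows is a net assignment. Conversely, the support of the assignment in Proposition~\ref{prop:model} is a finite relation that satisfies the premises and violates the conclusion.
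\end{proof}

\section{Conclusion}
For the $(n,n-1,n-1)$ exact-repair model, the minimal Shannon-type system remains irredundant in the presence of every valid linear information inequality. It also predicts all linear equalities of codes under one independence constraint. Two facets can already force an equality that it misses. When $n$ varies, the equalities of codes are undecidable under two independence constraints, and also under ten facet equations.

The threshold of two general constraints is sharp. For facets, the least number that gives undecidability lies between two and ten, and we have not determined it. Our counterexamples use finite groups that need not be abelian, and our proofs use exact independence. The corresponding decision problems for linear codes and for limits of entropy vectors are not settled here.

\end{document}
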